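# Indifference in Function Approximation and a Characterisation of Sample-Efficient Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning in large environments relies on a function class that describes the effects of actions. However, a class can be accurate for every policy and still be of no help in exploration. In this work, we determine which classes do help. We consider value functions up to potential shaping, and define the *indifference number* of a class, which counts the states at which the class can make the action matter in isolation. For classes of polynomial metric dimension that are closed under scaling and negation, with polynomially many actions, we prove that learning is possible with polynomially many episodes and inverse-polynomial model error *if and only if* the indifference number is polynomial. The upper bound needs no assumption on the dynamics, no Bellman completeness and no resets, and explores without observing rewards. The lower bound holds even if the dynamics are known.

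## 1 Introduction

An agent in a large environment must generalise between states, and usually does so through a class of functions that can represent its value functions. A standard assumption in the analysis of policy iteration is *all-policy realisability*: the class approximates the $Q$-function of every policy. Du et al. (2020) left open whether this permits sample-efficient online learning when the class is linear, and Weisz et al. (2023) proved that it does. For some other classes it does not, because a small class can hide a single reward in an exponentially large tree (Krishnamurthy et al., 2016). This leaves the general question: *for which classes is all-policy realisability enough?*

We approach this question through an idea from reward learning. Skalse et al. (2023) compare data sources and tasks by the reward transformations to which they are invariant, and show that the advantage function retains exactly the information that survives potential shaping and $S'$-redistribution. Policy optimisation tolerates both transformations. We therefore ask a function class to describe only this information.

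This change of viewpoint singles out one kind of state. Up to shaping, a state at which all actions have the same value looks like a state with no reward. We show that uncertainty about where these *indifferent* states lie is the only obstacle to exploration. We measure it by a combinatorial parameter (§2.2), and prove upper and lower bounds on sample complexity that are polynomial in that parameter (§3). The parameter can be constant when the eluder dimension of the class and the coverability of the environment are both exponential (§4.1). The same characterisation holds for learning from trajectory comparisons (§4.2).

### 1.1 Related Work

The closest work is that of Weisz et al. (2023), who treat linear classes by learning to skip the states at which actions hardly matter. Mhammedi (2024) gives an oracle-efficient algorithm for that setting. For nonlinear classes, existing guarantees add further assumptions, such as deterministic dynamics and bounded eluder dimension (Ke et al., 2026), or resets and coverability (Mhammedi et al., 2024). Another line of work combines Bellman completeness with an eluder or coverability condition (Jin et al., 2021; Xie et al., 2023), including for outcome feedback (Chen et al., 2025). All of these conditions are sufficient ones. We give a condition that is also necessary, class by class.

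Characterisations have been studied for other forms of prior knowledge. The decision-estimation coefficient (Foster et al., 2021a) applies to classes of models, up to a model estimation cost that can grow with the number of states in our setting. Jia et al. (2023) and the preprint arXiv:2612.24588 study classes of policies.

Our parameter is a variant of the *star number* (Hanneke and Yang, 2015; Foster et al., 2021b), which can be much smaller than the eluder dimension (Russo and Van Roy, 2013; Li et al., 2022). The variant allows only one centre for the star, namely the shaping class of the zero reward.

Several of our tools have precedents. Contrasts are the blip functions of Murphy (2003) and Robins (2004). Lemma B.1 adapts the admissibility lemma of Weisz et al. (2023). Our estimator is a shaping-invariant form of minimax weight learning (Uehara et al., 2020), and Lemma C.3 follows the boosting argument of Trevisan et al. (2009). Layerwise policy covers with truncated comparators appear in Mhammedi et al. (2023). Lemma C.5 is a decoupling argument in the manner of Zhang (2022) and Foster et al. (2021a).

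### 1.2 Preliminaries

Fix finite sets of observations $\mathcal X$ and actions $\mathcal A$, and a reference action $a_0$. An *MDP* of horizon $H$ has layers of states $\mathcal S_h\subseteq\{h\}\times\mathcal X$ for $h=1,\dots,H$, followed by a terminal state. It has an initial distribution on $\mathcal S_1$, transition distributions from each layer to the next, and a reward function $R(s,a,s')$. Unreachable states are discarded. Functions on $\mathcal X$ are applied to states through their observations.

The *return* $G(\xi)$ of a trajectory $\xi$ is its total reward, and lies in $[0,1]$ for every possible trajectory. Policies are Markov and may be stochastic, and $\pi_0$ is the policy that always plays $a_0$. We write $d_h^\pi$ for the law of $(s_h,a_h)$ under $\pi$, and $P[u]$ for the integral of $u$ against a measure $P$.

For any reward function $r$, we write $G_r$, $Q_r^\pi$, $V_r^\pi$, $A_r^\pi=Q_r^\pi-V_r^\pi$ and $J_r(\pi)$ for its return, $Q$-function, value function, advantage function and expected return. We omit the subscript when $r=R$. Let $\pi_\star$ be a deterministic policy that is optimal from every state. A policy $\pi$ is *$\varepsilon$-optimal* if $J(\pi)\ge J(\pi_\star)-\varepsilon$.

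The learner does not know the MDP. In each *episode* it generates a trajectory $\xi$ from the initial distribution. It can obtain a *label* for $\xi$, which is a conditionally independent random variable in $[0,1]$ with mean $G(\xi)$.

## 2 Our Framework

In this section, we describe the learner's prior knowledge, and then the parameter that determines its usefulness.

### 2.1 Models up to Shaping

*Potential shaping* (Ng et al., 1999) adds $\Phi(s')-\Phi(s)$ to a reward, where $\Phi$ is zero at the terminal state. *$S'$-redistribution* (Skalse et al., 2023) changes a reward without changing its expectation given $(s,a)$. Together they replace each $Q_r^\pi(s,a)$ by $Q_r^\pi(s,a)-\Phi(s)$. They therefore preserve the *contrast*
$$C_r^\pi(s,a)=Q_r^\pi(s,a)-Q_r^\pi(s,a_0).$$
The *spread* of a function $f$ at $x$ is $\operatorname{sp}f(x)=\max_a f(x,a)-\min_a f(x,a)$. Since returns lie in $[0,1]$, we have $\operatorname{sp}C^\pi\le1$.

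**Definition 2.1 (Contrast Class).** A *contrast class* is a nonempty set $\mathcal F$ of functions $f:\mathcal X\times\mathcal A\to\mathbb R$ with $f(\cdot,a_0)=0$ and $\operatorname{sp}f\le1$. It *models* an MDP with error $\eta$ if, for every deterministic $\pi$ and every $h$, some $f\in\mathcal F$ satisfies $|f-C^\pi|\le\eta$ on $\mathcal S_h\times\mathcal A$. For $\mathcal F_\star\subseteq\mathcal F$, we say that $(\mathcal F,\mathcal F_\star)$ models the MDP if, in addition, $f$ can be taken from $\mathcal F_\star$ when $\pi=\pi_\star$.

This is weaker than all-policy realisability. If a $[0,1]$-valued class approximates every $Q^\pi$ to within $\eta$, then its contrasts model the MDP with error $2\eta$.

We say that $\mathcal F$ has *metric dimension* at most $p$ if, for each $\eta\in(0,1]$, it has a sup-norm $\eta$-cover of size at most $(3/\eta)^p$. This includes finite classes, with $p=\log|\mathcal F|$, and networks with bounded weights. We call $\mathcal F$ *scalable* if $\lambda f\in\mathcal F$ whenever $f\in\mathcal F$ and $|\lambda|\le1$. Only our lower bounds use scalability. Some such condition is needed, since otherwise the class could simply name the optimal policy.

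### 2.2 The Indifference Number

**Definition 2.2 (Indifference Number).** An *$\alpha$-star* in $\mathcal F$ is a list of pairs $(x_i,f_i)\in\mathcal X\times\mathcal F$ such that, for every $i$,
$$\operatorname{sp}f_i(x_i)\ge\alpha\qquad\text{and}\qquad\sum_{j\ne i}\operatorname{sp}f_i(x_j)<\alpha .$$
The *indifference number* $\mathfrak s_{\mathcal F}(\alpha)$ is the greatest length of an $\alpha$-star.

Intuitively, $f_i$ says that the action matters at $x_i$ and is almost irrelevant at the other points. The $x_i$ are necessarily distinct. Note that the definition ignores disagreement about *which* action is best, however complicated that disagreement is.

## 3 Sample Complexity of Contrast Classes

In this section, we state our main results. Their proofs are in Appendices B and C.

### 3.1 Sufficiency

**Theorem 3.1.** *Let $\mathcal F$ have metric dimension at most $p$, let $\mathcal F_\star\subseteq\mathcal F$, and let $\varepsilon,\delta\in(0,1)$. Let $\mathfrak s=\max\{1,\mathfrak s_{\mathcal F_\star}(\varepsilon/(8H))\}$. There is a learner and a number*
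$$n\le\operatorname{poly}\bigl(\mathfrak s,\ p,\ |\mathcal A|,\ H,\ 1/\varepsilon,\ \log(1/\delta)\bigr),$$
*for a universal polynomial, with the following property. In every MDP that $(\mathcal F,\mathcal F_\star)$ models with error $1/n$, the learner uses at most $n$ episodes and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It requests no label until all episodes are over.*

One may always take $\mathcal F_\star=\mathcal F$. The general statement shows that only the candidates for the *optimal* contrast need a small indifference number.

The proof has three parts. First, at a state where the action matters, a change of policy can imitate a change of reward. It follows that $N$ policies can put total mass only about $\sqrt N$ on disjoint sets of such states, whatever the dynamics. Second, shaping invariance lets us certify, from old data, predictions of how often a new policy visits those states. Third, each hypothesis requests a visit to unexplored states where it believes that the action matters, and we grant requests at random. If $\mathfrak s$ is small, granting one request also serves many other hypotheses, so those with open requests are served at a linear rate. By the first part, the true hypothesis can only be served at rate $\sqrt N$, and so it must run out of requests.

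### 3.2 Necessity

**Theorem 3.2.** *Let $\mathcal F$ be scalable, let $\varepsilon\le1/16$ and $\eta>0$, and suppose that*
$$K_0:=\min\Bigl\{\frac{\mathfrak s_{\mathcal F}(4\varepsilon)}{1+8\varepsilon/\eta},\ 2^{H-1}\Bigr\}\ge2 .$$
*Consider a learner that returns an $\varepsilon$-optimal policy with probability at least $3/4$ in every MDP that $\mathcal F$ models with error $\eta$. It needs a budget of at least $K_0/(1024\varepsilon^2)$ samples. This remains true if it knows the dynamics and may sample a noisy reward at any state and action.*

### 3.3 The Characterisation

Let $m_{\mathcal F}(H,\varepsilon)$ be the least $m\ge1$ such that some learner, using $m$ episodes, is $\varepsilon$-optimal with probability at least $3/4$ in every MDP that $\mathcal F$ models with error $1/m$. The small error allowance prevents a class from being easy merely because it models almost no MDP exactly.

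**Theorem 3.3.** *For every scalable $\mathcal F$ of metric dimension at most $p$, and every $\varepsilon\le1/16$,*
$$\min\Bigl\{\sqrt{\mathfrak s_{\mathcal F}(4\varepsilon)/8},\ 2^{H-3}\Bigr\}\ \le\ m_{\mathcal F}(H,\varepsilon)\ \le\ \operatorname{poly}\Bigl(\mathfrak s_{\mathcal F}\bigl(\tfrac{\varepsilon}{8H}\bigr),p,|\mathcal A|,H,\tfrac1\varepsilon\Bigr).$$
*In particular, let $(\mathcal F_d)_{d\ge1}$ be scalable classes whose metric dimensions and numbers of actions are polynomial in $d$. Then*
$$m_{\mathcal F_d}(H,\varepsilon)\le\operatorname{poly}(d,H,1/\varepsilon)\quad\Longleftrightarrow\quad\mathfrak s_{\mathcal F_d}(\alpha)\le\operatorname{poly}(d,1/\alpha).$$

## 4 Additional Results

We first compute the indifference number of some classes, and then consider another data source. Proofs are in Appendix D.

### 4.1 Comparing Function Classes

**Proposition 4.1.** *Let $\alpha\in(0,1]$.*

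1. *If $0\in\mathcal F$, then $\mathfrak s_{\mathcal F}(\alpha)$ is at most nine times the eluder dimension of $\mathcal F$ at scale $\alpha/3$.*
2. *Let $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ and $c\in(0,1]$. If each $f\in\mathcal F$ satisfies $c|\langle\phi,\theta\rangle|\le|f|\le|\langle\phi,\theta\rangle|$ pointwise for some $\theta$, then $\mathfrak s_{\mathcal F}(\alpha)\le(1+2/c)d$.*
3. *If every $\operatorname{sp}f$ is non-increasing in one fixed ordering of $\mathcal X$, then $\mathfrak s_{\mathcal F}(\alpha)\le1$.*
4. *For some $\mathcal X\subset\mathbb R^d$, the class of single ReLU units has $\mathfrak s_{\mathcal F}(\alpha)\ge2^{\Omega(d)}$.*

Part 2 includes a linear function multiplied by an arbitrary network with values in $[1/2,1]$.

For an instance of part 3, take two actions and the thresholds $f(x,a)=\lambda\mathbf 1\{x\le t,\ a\ne a_0\}$, with $|\lambda|\le1$, on $\mathcal X=\{1,\dots,2^H\}$. This class has metric dimension $O(H)$. Its eluder dimension is at least $2^H$, since consecutive thresholds differ at one point. It exactly models a binary tree in which a single action at a single leaf is rewarded, provided that the path to that leaf has the least observation in each layer. The coverability of this tree is exponential too, but the indifference number is one.

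The next consequence places no restriction on the shape of the class.

**Corollary 4.2.** *Suppose that a class of metric dimension at most $p$ models the MDP exactly, and that $\operatorname{sp}C^{\pi_\star}\ge\gamma>0$ at every state. Then $\operatorname{poly}(p,|\mathcal A|,H,1/\varepsilon,1/\gamma,\log(1/\delta))$ episodes suffice to find an $\varepsilon$-optimal policy with probability $1-\delta$.*

By contrast, realisability of the optimal $Q$-function alone is insufficient, even for linear classes with a constant action gap (Wang et al., 2021).

### 4.2 Comparing Data Sources

A *Boltzmann comparison* of two trajectories prefers $\xi$ to $\xi'$ with probability $1/(1+e^{G(\xi')-G(\xi)})$. We allow a pair to be compared repeatedly, and count each comparison as a sample.

**Theorem 4.3.** *Theorems 3.1–3.3 remain true if labels are replaced by Boltzmann comparisons.*

## 5 Discussion

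### 5.1 Limitations and Future Work

Our characterisation holds up to polynomials, and the degrees are large. The upper bound has degree 32 in $\mathfrak s$, up to logarithms. For linear $Q$-functions with per-step rewards, the bound of Weisz et al. (2023) is much smaller and does not depend on $|\mathcal A|$. Our learner also searches over exponentially many candidates, so we make no computational claim.

The lower bound concerns contrast classes. A class of $Q$-functions can carry further information in its state values, and we have not characterised when that information helps.

### 5.2 Conclusion and Implications

We have shown that one parameter decides whether a model of all advantage functions supports efficient exploration. The model may be very flexible about which action is best and by how much. What it must restrict is the set of states at which the choice makes any difference. When it does so, unlabelled exploration followed by outcome labels is enough. When it does not, even knowledge of the dynamics is not enough.

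## References

- Chen, F., Jia, Z., Rakhlin, A., Xie, T. (2025). Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268.
- Du, S., Kakade, S., Wang, R., Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Foster, D., Kakade, S., Qian, J., Rakhlin, A. (2021a). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, D., Rakhlin, A., Simchi-Levi, D., Xu, Y. (2021b). Instance-dependent complexity of contextual bandits and reinforcement learning. *COLT*.
- Hanneke, S., Yang, L. (2015). Minimax analysis of active learning. *JMLR*.
- Jia, Z., Li, G., Rakhlin, A., Sekhari, A., Srebro, N. (2023). When is agnostic reinforcement learning statistically tractable? *NeurIPS*.
- Jin, C., Liu, Q., Miryoosefi, S. (2021). Bellman eluder dimension. *NeurIPS*.
- Kakade, S., Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
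- Ke, Y., Zhang, Z., Wang, R. (2026). Frozen policy iteration. arXiv:2603.00716.
- Krishnamurthy, A., Agarwal, A., Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- Li, G., Kamath, P., Foster, D., Srebro, N. (2022). Understanding the eluder dimension. *NeurIPS*.
- Mhammedi, Z. (2024). Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. Preprint.
- Mhammedi, Z., Foster, D., Rakhlin, A. (2023). Representation learning with multi-step inverse kinematics. *ICML*.
- Mhammedi, Z., Foster, D., Rakhlin, A. (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.
- Murphy, S. (2003). Optimal dynamic treatment regimes. *JRSS B*.
- Ng, A., Harada, D., Russell, S. (1999). Policy invariance under reward transformations. *ICML*.
- Robins, J. (2004). Optimal structural nested models for optimal sequential decisions. *Second Seattle Symposium in Biostatistics*.
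- Russo, D., Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Skalse, J., Farrugia-Roberts, M., Russell, S., Abate, A., Gleave, A. (2023). Invariance in policy optimisation and partial identifiability in reward learning. *ICML*.
- Trevisan, L., Tulsiani, M., Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
- Uehara, M., Huang, J., Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
- Wang, Y., Wang, R., Kakade, S. (2021). An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*.
- Weisz, G., György, A., Szepesvári, C. (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*.
- *When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity* (2026). arXiv:2612.24588.
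- Xie, T., Foster, D., Bai, Y., Jiang, N., Kakade, S. (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*

## A Directory of Results

| Result | Content | Proof |
|---|---|---|
| Theorem 3.1 | Upper bound | B, C.1–C.4 |
| Theorems 3.2, 3.3 | Lower bound and characterisation | C.5 |
| Results of §4 | Examples and comparisons | D |

## B Properties of Modelled MDPs

We use two identities. The first is the performance difference lemma (Kakade and Langford, 2002). Since $A_r^{\pi_0}=C_r^{\pi_0}$, it gives
$$J_r(\pi)=J_r(\pi_0)+\sum_k d_k^\pi[C_r^{\pi_0}].\tag{1}$$
For the second, regard $r'=A_r^\pi$ as a reward function. It arises from $r$ by shaping with $\Phi=V_r^\pi$, followed by $S'$-redistribution. Hence
$$C_{r'}^{\pi_0}=C_r^{\pi_0},\qquad J_{r'}(\pi_0)=J_r(\pi_0)-J_r(\pi).\tag{2}$$

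Until the last step of Appendix C.4, $\mathcal F$ is finite and $(\mathcal F,\mathcal F_\star)$ models the MDP with error $\eta$. Write $g=\operatorname{sp}C^{\pi_\star}$. We regard a function $u$ on $\mathcal S_h$ as the reward that pays $u(s_h)$ at step $h$, whatever the action.

Call a reward $r$ *$K$-modelled* if, for every policy $\pi$ and layer $k$, the function $C_r^\pi/K$ is within $\eta$ of some member of $\operatorname{conv}(\pm\mathcal F)$ on $\mathcal S_k\times\mathcal A$.

**Lemma B.1.** *$R$ is $1$-modelled. If $u:\mathcal S_h\to\mathbb R$ satisfies $|u|\le Kg$, then $u$ is $2K$-modelled.*

*Proof.* Given $\pi$, draw an action from $\pi(s)$ independently for every state. No state is visited twice, so $Q^\pi$ is the mean of the $Q$-functions of the resulting deterministic policies. This proves the first claim.

For the second, rescale so that $K=1$. On layers $k\ge h$ we have $C_u^\pi=0$. Let $\pi^+$ and $\pi^-$ follow $\pi$ before layer $h$ and $\pi_\star$ after it. At $s\in\mathcal S_h$, let $\pi^\pm$ play a maximiser of $Q^{\pi_\star}(s,\cdot)$ with probability $(1\pm u(s)/g(s))/2$, and a minimiser otherwise, where $0/0=0$. Then $V^{\pi^+}-V^{\pi^-}=u$ on $\mathcal S_h$. On earlier layers, therefore, $C_u^\pi=C^{\pi^+}-C^{\pi^-}$, and the first claim applies to both terms. ∎

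**Lemma B.2.** *For any policies $\pi_1,\dots,\pi_N$ and disjoint sets $V_1,\dots,V_N\subseteq\mathcal S_h$,*
$$\sum_j d_h^{\pi_j}[g\mathbf 1_{V_j}]\le1+2H\Bigl(\sqrt{2N\log(2|\mathcal F|)}+N\eta\Bigr).$$

*Proof.* Let $\sigma_j$ be independent uniform signs, and put $u=g\sum_j\sigma_j\mathbf 1_{V_j}$. The left-hand side equals $\mathbb E_\sigma\sum_j\sigma_jJ_u(\pi_j)$. Expand this by (1). The terms $J_u(\pi_0)$ contribute $\sum_jd_h^{\pi_0}[g\mathbf 1_{V_j}]\le1$.

For every choice of signs, $u$ is $2$-modelled by Lemma B.1. So layer $k$ contributes at most
$$2\,\mathbb E_\sigma\max_{f\in\pm\mathcal F}\sum_j\sigma_jd_k^{\pi_j}[f]+2N\eta .$$
Each sum is sub-Gaussian with variance proxy $N$, so the expected maximum is at most $\sqrt{2N\log(2|\mathcal F|)}$. ∎

## C Proofs for Section 3 Results

### C.1 The Learner

Let $\mathfrak s\ge1$ be any integer upper bound on $\mathfrak s_{\mathcal F_\star}(\varepsilon/(8H))$. Set
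$$\alpha=\frac{\varepsilon}{16H},\qquad\ell=\log\frac{6H|\mathcal F|}{\delta},\qquad\omega=\frac{\alpha^3}{8\mathfrak s},\qquad N=\Bigl\lceil\Bigl(\frac{14H}{\omega}\Bigr)^2\ell\Bigr\rceil,\qquad W=12|\mathcal A|N^2,$$
$$L=1+2HW,\qquad T=\Bigl\lceil\frac L\alpha\Bigr\rceil,\qquad\Delta=\frac\alpha T,\qquad\rho=\frac{\alpha^2\Delta}{16H^2},\qquad\kappa=\Bigl\lceil\log_2\frac{3H(N+T)}\delta\Bigr\rceil .$$
Assume $\eta\le\rho/L$. Then $2\rho\le\Delta\le\alpha$ and $\rho\le1/(4N^2)$, and both $(1+W)\eta$ and $(2H+2)\eta$ are at most $\rho$.

**Candidates.** Put $\lambda=\rho/(1+W)$ and $M=\lceil3(1+W)/\rho^2\rceil$. Let $\mathcal B$ consist of the functions $\lambda(e_1+\dots+e_t)$ with $0\le t\le M$ and $e_i\in\pm\mathcal F$. For $b\in\mathcal B$, define
$$c_b=\operatorname{clip}_{[0,1]}(2-b),\qquad w_b=W\operatorname{clip}_{[-1,1]}(b).$$
For $f\in\mathcal F_\star$, fix a maximiser $a_f(x)$ of $f(x,\cdot)$, and define
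$$\Omega_f=\{x:\operatorname{sp}f(x)\ge2\alpha\},\qquad U_{f,b}=\{x\in\Omega_f:b(x,a_f(x))>1\}.$$
We call $\Omega_f$ the *region* of $f$. When the layer is clear, we identify such sets with sets of states and with their indicator rewards.

A *candidate* of depth $h\ge0$ is a list $z=(f_k,b_k)_{k\le h}$ of pairs in $\mathcal F_\star\times\mathcal B$. Its policy $\pi_z$ acts as follows. At a state $s\in\Omega_{f_k}$ of layer $k\le h$, it plays $a_{f_k}(s)$ with probability $c_{b_k}(s,a_{f_k}(s))$. In all other cases it plays $a_0$.

**Probes.** The learner builds lists of policies $\Pi_1,\dots,\Pi_H$ in order. *Probe $0$* runs $\pi_0$. *Probe $k$* follows a uniformly chosen member of $\Pi_k$ until $s_k$, and then draws a uniform action $\bar a$ and a uniform sign $\sigma$. It plays $\bar a$ if $\sigma=1$ and $a_0$ otherwise, and plays $a_0$ from then on.

Let $\mathbb E_k$ denote expectation under probe $k$, and let $D_k$ be the law of $(s_k,\bar a)$. For $z$ of depth $h$, define
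$$\nu_z(r)=\mathbb E_0[G_r]+\sum_{k=1}^h\mathbb E_k\bigl[2\sigma w_{b_k}(s_k,\bar a)G_r\bigr]=J_r(\pi_0)+\sum_{k=1}^hD_k\bigl[w_{b_k}C_r^{\pi_0}\bigr].\tag{3}$$
The second equality follows by averaging over $\sigma$. The map $\nu_z$ is linear, and $|\nu_z(r)|\le L\|G_r\|_\infty$.

Each probe is run for one *batch* of $n_0$ episodes, and $\hat\nu_z$ is the empirical version of the first expression in (3). Similarly, $\hat d_h^\pi$ is the empirical law from a batch of $\pi$. For $k\le h$ and $f\in\mathcal F$, define the known reward
$$r_{z,k,f}(s,a)=\mathbf 1\{s\in\mathcal S_k\}\bigl(f(s,a)-f(s,\pi_z)\bigr),$$
where $f(s,\pi)$ is the mean of $f(s,\cdot)$ under $\pi(s)$. Call $z$ *certified* if $|\hat\nu_z(r_{z,k,f})|\le5H\rho/\alpha$ for all such $k$ and $f$.

**Stage $h$.** Begin with the list $\Pi=(\pi_0)$. Each entry of the list keeps its own batch. Every $f\in\mathcal F_\star$ begins *alive*, with score $\operatorname{sc}(f)=0$. A *request* of $f$ is a certified candidate $z$ of depth $h-1$, together with a set $U=U_{f,b}$ for some $b\in\mathcal B$, such that
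$$\hat\nu_z(U)\ge6\alpha\qquad\text{and}\qquad\sum_{\pi\in\Pi}\hat d_h^\pi(U)\le\frac1N.\tag{4}$$
Let $\mathcal Z$ be the current set of alive functions that have a request. This set can only shrink during the stage. Repeat the following round until $\mathcal Z$ is empty or $N$ policies have been appended.

1. Fix a request $(z_f,U_f)$ for each $f\in\mathcal Z$, and write $\pi_f=\pi_{z_f}$. Let $q(f)\propto e^{-\operatorname{sc}(f)}$ on $\mathcal Z$.
2. Draw $\kappa$ functions independently from $q$, and run a batch of $\pi_f$ for each. If one of them has $\hat d_h^{\pi_f}(U_f)<2\alpha$, the round *fails*. In that case take one such $f$, and put $e=\hat\nu_{z_f}-\hat d_h^{\pi_f}$, a signed measure on layer $h$. Kill every $f'$ for which $e((U_f\cap\Omega_{f'})\setminus O)>2\Delta$ for some union $O$ of at most $T$ regions, possibly empty. Then end the round.
3. Otherwise, draw a fresh $f\sim q$, run a batch of $\pi_f$, and append $\pi_f$ to $\Pi$. For every $f'$, add $\hat d_h^{\pi_f}[\mathbf 1_{U_f}\operatorname{sp}f']$ to $\operatorname{sc}(f')$.

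Then set $\Pi_h=\Pi$ and run probe $h$.

**Output.** After stage $H$, obtain labels for the probe episodes, and use them in place of $G$ to compute $\hat\nu_z(R)$. Return $\pi_z$ for a certified candidate of depth $H$ that maximises this quantity, or $\pi_0$ if there is none.

**Sampling error.** Lemma C.4 shows that a stage always has fewer than $T$ failures. So the number of batches is at most $n_1=1+H+H(N+T)(\kappa+1)$.

Let $\mathcal V$ be the family of all sets $(U_{f,b}\cap\Omega_{f'})\setminus O$ as in step 2, at any layer. It includes each $U_{f,b}$. Let $\mathcal E$ be the event that both of the following hold:

- every $\hat d_h^\pi$ that the learner forms is $\rho$-accurate on $\mathcal V$ and on the functions $\mathbf 1_{U_{f,b}}\operatorname{sp}f'$;
- every $\hat\nu_z$ is $\rho$-accurate on $\mathcal V$, on its rewards $r_{z,k,f}$, and on $R$.

Each of these estimates is a sum of at most $H+1$ batch averages of variables bounded by $2W$. These variables belong to a family, fixed in advance, of size $O(H|\mathcal B|^2(|\mathcal F|+1)^{T+2})$ for each batch, where $|\mathcal B|\le(2|\mathcal F|+1)^M$. Given the past, the episodes of a batch are i.i.d. Hoeffding's inequality and a union bound therefore give $\Pr(\mathcal E)\ge1-\delta/3$ with
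$$n_0=O\bigl(H^2W^2\rho^{-2}\bigl((M+T)\ell+\log n_1\bigr)\bigr).$$

Finally, let $f_h^\star\in\mathcal F_\star$ approximate $C^{\pi_\star}$ on layer $h$, and let $\Omega_h^\star$ be its region in that layer. Since $|\operatorname{sp}f_h^\star-g|\le2\eta\le\alpha$, we have
$$g\ge\alpha\ \text{ on }\Omega_h^\star,\qquad g\le3\alpha\ \text{ on }\mathcal S_h\setminus\Omega_h^\star.\tag{5}$$

### C.2 Proofs for Results Concerning Certificates

We first show that certified candidates make correct predictions where the action matters. This holds even if their own functions $f_k$ are wrong.

**Lemma C.1.** *On $\mathcal E$, every certified $z$ satisfies $|\nu_z(r)-J_r(\pi_z)|\le\Delta$, both for $r=R$ and for $r=\mathbf 1_V$ with $V$ a subset of some $\Omega_k^\star$.*

*Proof.* By Lemma B.1 and (5), $r$ is $K$-modelled for some $K\le2/\alpha$. By (2) and (3),
$$\nu_z(r)-J_r(\pi_z)=\nu_z(A_r^{\pi_z}).$$
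Split $A_r^{\pi_z}$ into its layers. Beyond the depth of $z$, both $\pi_z$ and the probes in (3) play $a_0$, whose advantage is then zero. Those layers contribute nothing.

On any other layer $k$, we have $A_r^{\pi_z}(s,a)=C_r^{\pi_z}(s,a)-C_r^{\pi_z}(s,\pi_z)$. So $A_r^{\pi_z}/K$ is within $2\eta$ of a convex combination of the rewards $\pm r_{z,k,f}$. Certification and $\mathcal E$ give $|\nu_z(r_{z,k,f})|\le6H\rho/\alpha$. The layer therefore contributes at most $K(6H\rho/\alpha+2\eta L)\le8KH\rho/\alpha$ in absolute value. The total is at most $16H^2\rho/\alpha^2=\Delta$. ∎

Call $z$ *faithful* if, for all $k$ up to its depth, $f_k=f_k^\star$ and
$$\bigl|d_k^{\pi_z}[f]-D_k[w_{b_k}f]\bigr|\le\rho\quad\text{for all }f\in\mathcal F.\tag{6}$$

**Lemma C.2.** *On $\mathcal E$, every faithful candidate is certified.*

*Proof.* Let $r=r_{z,k,f}$, so that $J_r(\pi_z)=0$. The contrast $C_r^{\pi_0}$ vanishes after layer $k$. So (1) and (3) give
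$$\nu_z(r)=\sum_{j\le k}\Bigl(D_j[w_{b_j}C_r^{\pi_0}]-d_j^{\pi_z}[C_r^{\pi_0}]\Bigr).$$
On layer $k$ the contrast equals $f$, and that term is at most $\rho$ in absolute value by (6).

On earlier layers the contrast equals $-C_u^{\pi_0}$, where $u=f(\cdot,\pi_z)$ on $\mathcal S_k$. Outside $\Omega_k^\star$ the policy plays $a_0$, so $u$ vanishes there. Thus $|u|\le g/\alpha$, and $u$ is $(2/\alpha)$-modelled. Since (6) extends to $\operatorname{conv}(\pm\mathcal F)$, each earlier term is at most $(2/\alpha)(\rho+(1+W)\eta)\le4\rho/\alpha$ in absolute value. Hence $|\hat\nu_z(r)|\le4H\rho/\alpha+\rho\le5H\rho/\alpha$. ∎

The next lemma will let us extend a faithful candidate by one layer.

**Lemma C.3.** *Let $P$ be a sub-probability measure and $D$ a probability measure on $\mathcal X\times\mathcal A$. Some $b\in\mathcal B$ satisfies $D\{b>1\}\le3/W$ and $|P[c_bf]-D[w_bf]|\le\rho$ for all $f\in\mathcal F$.*

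*Proof.* Define
$$\psi(y)=\int_0^y\operatorname{clip}_{[0,1]}(2-t)\,dt,\qquad\chi(y)=\int_0^y\operatorname{clip}_{[-1,1]}(t)\,dt,\qquad\Psi(b)=P[\psi(b)]-W\,D[\chi(b)].$$
Then $\Psi(0)=0$. Also $\Psi\le3/2$, because $\psi\le3/2$ and $\chi\ge0$.

Start from $b=0$. While some $e\in\pm\mathcal F$ has $P[c_be]-D[w_be]>\rho$, replace $b$ by $b+\lambda e$. Since $\psi'$ and $\chi'$ are $1$-Lipschitz and $|e|\le1$, each step increases $\Psi$ by more than
$$\lambda\rho-\frac{(1+W)\lambda^2}2=\frac{\rho^2}{2(1+W)}.$$
So the process stops within $M$ steps. At that point $\Psi(b)\ge0$, which gives $D[\chi(b)]\le3/(2W)$. Finally, $\chi(y)\ge1/2$ for $y>1$. ∎

### C.3 Proofs for Results Concerning a Single Stage

**Lemma C.4.** *A stage always has fewer than $T$ failures. On $\mathcal E$, stage $h$ never kills $f_h^\star$.*

*Proof.* The sets tested for $f_h^\star$ lie in $\Omega_h^\star$. By Lemma C.1, $e$ is at most $\Delta+2\rho\le2\Delta$ on each of them. This proves the second claim.

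For the first, suppose there are $T$ failures, with associated objects $f_t,z_t,U_t,e_t$. Each has $e_t(U_t)>4\alpha$. Put
$$\Lambda_t=\Omega_{f_t}\setminus\bigcup_{t<j\le T}\Omega_{f_j}.$$
These sets are disjoint, and $\Lambda_t,\dots,\Lambda_T$ cover $U_t$. For $j>t$, the function $f_j$ survived failure $t$, so $e_t(U_t\cap\Lambda_j)\le2\Delta$. Therefore
$$\hat\nu_{z_t}(U_t\cap\Lambda_t)\ge e_t(U_t\cap\Lambda_t)>4\alpha-2T\Delta=2\alpha .$$

Let $\hat\mu$ be the empirical law of $s_h$ under probe $0$, plus $2W$ times the sum of its empirical laws under probes $1,\dots,h-1$. This measure has mass at most $L$ and dominates every $\hat\nu_{z_t}$. Hence $L\ge\sum_t\hat\mu(\Lambda_t)>2\alpha T\ge2L$, a contradiction. ∎

Call a round *sound* if $q$ gives probability at least $1/2$ to functions with $d_h^{\pi_f}(U_f)\ge\alpha$. The following lemma is the only place where the upper bound uses the indifference number.

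**Lemma C.5.** *In a sound round, $\mathbb E\,d_h^{\pi_f}[\mathbf 1_{U_f}\operatorname{sp}f']\ge\omega$ for independent $f,f'\sim q$.*

*Proof.* Draw $f\sim q$ and then a state $x$ from $d_h^{\pi_f}$. The event $x\in U_f$ has probability at least $\alpha/2$. Take $2\mathfrak s$ independent pairs $(x_i,f_i)$ conditioned on this event, and let $c=\mathbb E\operatorname{sp}f_1(x_2)$.

Every pair has $\operatorname{sp}f_i(x_i)\ge2\alpha$. So the indices with $\sum_{j\ne i}\operatorname{sp}f_i(x_j)<2\alpha$ form a $2\alpha$-star, and there are at most $\mathfrak s$ of them. By Markov's inequality, their expected number is at least $2\mathfrak s(1-\mathfrak sc/\alpha)$. Thus $c\ge\alpha/(2\mathfrak s)$.

Spreads are nonnegative, so removing the conditioning on two pairs shows that the required expectation is at least $(\alpha/2)^2c\ge\omega$. ∎

**Lemma C.6.** *With probability at least $1-\delta$, the event $\mathcal E$ holds and, for every $h$, the function $f_h^\star$ has no request at the end of stage $h$.*

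*Proof.* In an unsound round, except with probability $2^{-\kappa}$, step 2 draws some $f$ with $d_h^{\pi_f}(U_f)<\alpha$. On $\mathcal E$ the round then fails. So the probability that $\mathcal E$ holds and some unsound round reaches step 3 is at most $H(N+T)2^{-\kappa}\le\delta/3$.

*The true score is small.* Fix $h$. Suppose that $\mathcal E$ holds and that the stage appends $\pi_1,\dots,\pi_N$, with sets $U_1,\dots,U_N$. The sets $V_j=U_j\setminus\bigcup_{i>j}U_i$ are disjoint. By (4),
$$\sum_jd_h^{\pi_j}(U_j\setminus V_j)\le\sum_i\sum_{j<i}d_h^{\pi_j}(U_i)\le N\Bigl(\frac1N+N\rho\Bigr)\le\frac54 .$$
Lemma B.2 now gives
$$\operatorname{sc}(f_h^\star)\le N(\rho+2\eta)+\frac54+1+2H\bigl(\sqrt{2N\ell}+N\eta\bigr)\le6H\sqrt{N\ell}=:\beta .\tag{7}$$

*The total weight falls.* Let $Y_j=\sum_{f\in\mathcal Z}e^{-\operatorname{sc}(f)}$, evaluated just after the $j$th policy is appended, so that $Y_0\le|\mathcal F|$. Set $Y_j=0$ if fewer than $j$ policies are appended, or if one of the first $j$ came from an unsound round.

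The draw and the batch in step 3 are fresh, and $\hat d_h^{\pi_f}$ is unbiased. Score increments lie in $[0,1]$, where $e^{-y}\le1-y/2$. Since $\mathcal Z$ only shrinks, Lemma C.5 gives $\mathbb EY_{j+1}\le(1-\omega/2)\,\mathbb EY_j$.

Our choice of $N$ ensures that $\omega N/2\ge7H\sqrt{N\ell}\ge\beta+\ell$. Hence
$$\Pr(Y_N\ge e^{-\beta})\le|\mathcal F|e^{-\ell}=\frac{\delta}{6H}.$$

Exclude these events for all $h$, the event in the first paragraph, and the complement of $\mathcal E$. Their total probability is less than $\delta$. Suppose that $f_h^\star$ still has a request at the end of its stage. It is alive by Lemma C.4, so it lies in $\mathcal Z$, and the stage must have appended $N$ policies. Then (7) gives $Y_N\ge e^{-\beta}$, which we have excluded. ∎

### C.4 Proof of Theorem 3.1

Work on the event of Lemma C.6. We construct a faithful candidate of depth $H$ by induction, starting from the empty one.

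Let $z$ be faithful of depth $h-1$. Let $P$ be the law of $(s_h,a_{f_h^\star}(s_h))$ under $\pi_z$, restricted to $s_h\in\Omega_h^\star$. Apply Lemma C.3 to $P$ and $D_h$ to obtain $b$, and let $z'$ extend $z$ by $(f_h^\star,b)$. Since $f(\cdot,a_0)=0$, we have $d_h^{\pi_{z'}}[f]=P[c_bf]$ for all $f\in\mathcal F$. Thus $z'$ is faithful.

Put $U=U_{f_h^\star,b}$. Under $D_h$ the action is uniform, and $|\Pi_h|\le2N$. So
$$\sum_{\pi\in\Pi_h}\hat d_h^\pi(U)\le2N|\mathcal A|\cdot\frac3W+2N\rho\le\frac1N .$$
The candidate $z$ is certified by Lemma C.2, and $f_h^\star$ has no request. The first condition in (4) must therefore fail. By Lemma C.1,
$$d_h^{\pi_z}(U)\le6\alpha+\rho+\Delta\le8\alpha .$$

On $\Omega_h^\star\setminus U$, the policy $\pi_{z'}$ plays $a_{f_h^\star}$, whose optimal advantage is at least $-2\eta$. Outside $\Omega_h^\star$, every action has optimal advantage at least $-3\alpha$, by (5). On $U$, it is at least $-1$. Hence
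$$d_h^{\pi_{z'}}[A^{\pi_\star}]\ge-11\alpha .$$
Later extensions do not change this quantity. By the performance difference lemma, the final candidate is $11H\alpha$-optimal, and it is certified by Lemma C.2.

By Lemma C.1, $\hat\nu_z(R)$ is within $\Delta+\rho\le2\alpha$ of $J(\pi_z)$ for every certified $z$. So the output is suboptimal by at most $11H\alpha+4\alpha\le\varepsilon$.

The number of episodes $n_0n_1$ and the inverse tolerance $L/\rho$ are both polynomial in $\mathfrak s$, $\log|\mathcal F|$, $|\mathcal A|$, $H$, $1/\varepsilon$ and $\log(1/\delta)$. This completes the finite case.

For a general class, take an $\eta'$-net of $\mathcal F_\star$ inside $\mathcal F_\star$, and add to it an $\eta'$-net of $\mathcal F$ inside $\mathcal F$. Their total size is at most $2(6/\eta')^p$. Passing to a subset does not increase the indifference number, and the modelling error grows by at most $\eta'$. The inverse tolerance $L/\rho$ grows only polylogarithmically in $1/\eta'$. So some inverse-polynomial $\eta'$ satisfies $2\eta'\le\rho/L$, and the theorem follows with $n=\max\{n_0n_1,\lceil1/\eta'\rceil\}$. ∎

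### C.5 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* In this proof, let $\alpha=4\varepsilon\le1/4$. Take a longest $\alpha$-star $(x_i,f_i)$. Join distinct indices $i$ and $j$ if $\operatorname{sp}f_i(x_j)>\eta$ or $\operatorname{sp}f_j(x_i)>\eta$. This graph has average degree at most $2\alpha/\eta$. By Turán's theorem, it has an independent set $I$ of size at least $K_0$. Let $K$ be the largest power of two not exceeding $K_0$. For $i\in I$, put
$$t_i(a)=\frac{f_i(x_i,a)-\min_{a'}f_i(x_i,a')}{\operatorname{sp}f_i(x_i)}\in[0,1].$$
Each $t_i$ takes both of the values $0$ and $1$.

*The MDPs.* Form a complete binary tree with $K$ leaves, rooted in layer $1$. Within each layer, give the nodes distinct observations $x_i$ with $i\in I$. At an internal node with observation $x_i$, action $a$ leads left with probability $t_i(a)$ and right otherwise. Any layers after the leaves contain a single state.

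In the MDP $\mathcal M_0$, every action at a leaf has reward $1/2$, and all other rewards are zero. For a leaf $v$ with observation $x_i$, the MDP $\mathcal M_v$ raises the reward at $v$ to $1/2+\alpha t_i(a)$. Labels and reward samples are Bernoulli. All these MDPs have the same dynamics.

*They are modelled.* Fix a policy $\pi$ in $\mathcal M_v$. Nodes off the path to $v$ have value $1/2$ and contrast zero. Nodes on the path have values in $[1/2,1/2+\alpha]$. At a node on the path with observation $x_i$, the $Q$-function is therefore a constant plus $\theta t_i$, where $|\theta|\le\alpha$.

The contrast at that node equals $\theta'f_i(x_i,\cdot)$, where $\theta'=\theta/\operatorname{sp}f_i(x_i)\in[-1,1]$. The function $\theta'f_i$ lies in $\mathcal F$. It is at most $\eta$ in absolute value at the other nodes of the layer, because $I$ is independent. Layers after the leaves are modelled by $0\in\mathcal F$. So $\mathcal F$ models $\mathcal M_v$ with error $\eta$.

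*They are hard to distinguish.* The optimal value in $\mathcal M_v$ is $1/2+\alpha$, so an $\varepsilon$-optimal policy reaches $v$ with probability at least $3/4$. Let $E_v$ be the event that the output has this property. These events are disjoint.

Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of the interaction for a learner with a budget of $m$ samples. Each sample concerns at most one leaf. The divergence from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}(1/2+y)$ is at most $4y^2$ for $0\le y\le1/4$. The chain rule thus gives
$$\sum_v\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_v)\le4\alpha^2m.\tag{8}$$
By Pinsker's and Jensen's inequalities,
$$\frac34\le\frac1K\sum_v\mathbb P_v(E_v)\le\frac1K+\alpha\sqrt{\frac{2m}K}.$$
Since $K\ge2$ and $K\ge K_0/2$, we obtain $m\ge K/(32\alpha^2)\ge K_0/(1024\varepsilon^2)$. ∎

*Proof of Theorem 3.3.* The upper bound is Theorem 3.1 with $\mathcal F_\star=\mathcal F$ and $\delta=1/4$.

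For the lower bound, put $m=m_{\mathcal F}(H,\varepsilon)$ and $\eta=1/m$. By Theorem 3.2, either $K_0<2$ or $K_0\le1024\varepsilon^2m$. In both cases $K_0\le4m$. Since $1+8\varepsilon m\le2m$, it follows that
$$\min\bigl\{\mathfrak s_{\mathcal F}(4\varepsilon)/(2m),\ 2^{H-1}\bigr\}\le4m,$$
which is the stated bound.

In the equivalence, the implication from right to left is the upper bound. Conversely, suppose that $m_{\mathcal F_d}(H,\varepsilon)\le(dH/\varepsilon)^c$ for a constant $c$. Choose $H=O(\log(d/\varepsilon))$ with $2^{H-3}>(dH/\varepsilon)^c$. The lower bound then forces $\mathfrak s_{\mathcal F_d}(4\varepsilon)\le8(dH/\varepsilon)^{2c}$. This covers all scales up to $1/4$. Larger scales follow, because scaling down the functions in a star gives a star at any smaller scale. ∎

## D Proofs for Section 4 Results

*Proof of Proposition 4.1.* Take an $\alpha$-star of length $n$. Choose $y_i=(x_i,a_i)$ with $|f_i(y_i)|\ge\alpha/2$. Since $|f(x,a)|\le\operatorname{sp}f(x)$, we also have $\sum_{j\ne i}|f_i(y_j)|<\alpha$.

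1. Place the indices, in order, into nine lists. Put $i$ in a list whose current members satisfy $\sum_jf_i(y_j)^2\le(\alpha/3)^2$. Such a list exists, because the sum over all $j\ne i$ is below $\alpha^2$. The pair $(f_i,0)$ then witnesses that $y_i$ is $(\alpha/3)$-independent of its predecessors in that list. So each list is no longer than the eluder dimension.
2. The matrix with entries $\langle\phi(y_j),\theta_i\rangle/\langle\phi(y_i),\theta_i\rangle$ has rank at most $d$ and trace $n$. Its absolute row sums, and hence the moduli of its eigenvalues, are at most $1+2/c$. So $n\le(1+2/c)d$.
3. If $x_j$ precedes $x_i$, then $\operatorname{sp}f_i(x_j)\ge\operatorname{sp}f_i(x_i)\ge\alpha$, which a star forbids.
4. Let $\mathcal X$ be a set of $2^{\Omega(d)}$ unit vectors with pairwise inner products at most $1/2$. The functions $f_v(x,a)=\max\{0,2\langle v,x\rangle-1\}\,\mathbf 1\{a\ne a_0\}$, paired with the points $v\in\mathcal X$, form a star. ∎

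*Proof of Corollary 4.2.* Take a net of the class with radius $\eta'\le\gamma/4$. Form $\mathcal F_\star$ by modifying each member $f$ of the net: wherever $\operatorname{sp}f(x)<\gamma/2$, replace $f(x,a)$ by $\mathbf 1\{a\ne a_0\}$. This does not alter the approximant of $C^{\pi_\star}$ on the states of its layer. Every member of $\mathcal F_\star$ has spread at least $\gamma/2$ everywhere, so $\mathfrak s_{\mathcal F_\star}(\alpha)\le1+2\alpha/\gamma$. Apply the finite case of Theorem 3.1 to the union of the net and $\mathcal F_\star$, choosing $\eta'$ as in Appendix C.4. ∎

*Proof of Theorem 4.3.* For the upper bound, generate one extra trajectory $\xi_0$ at the outset. The function $G-G(\xi_0)$ is the return of a reward with the same contrasts and the same policy ordering as $R$. Use this reward in place of $R$ in the event $\mathcal E$ and in the output rule.

Compare each probe trajectory with $\xi_0$ a total of $O((L/\rho)^2\log(n_0n_1/\delta))$ times. Each preference probability lies in $[1/(1+e),\,e/(1+e)]$, on which the logit is Lipschitz. Clip each frequency to this interval and take its logit. With probability at least $1-\delta$, this recovers every value $G(\xi)-G(\xi_0)$ to within $\rho/L$.

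These errors change each estimate in the output rule by at most $\rho$. Since $\Delta+2\rho\le2\alpha$, the argument of Appendix C.4 is unaffected. Halving $\delta$ restores the stated confidence.

For the lower bound, a comparison concerns at most two leaves. For each of them it contributes at most $\log\cosh(\alpha/2)\le\alpha^2/8$ to the divergence. So (8) still holds, and the rest of Appendix C.5 applies unchanged. ∎
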